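# The Inverse Reachability Problem for the Heat Equation with Variable Coefficients on a Half-Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the paper, we ask whether the set of states reachable in a given time determines the control system $w_t=\frac1\rho(kw_x)_x+\gamma w$, $\big(\sqrt{k/\rho}\,w_x\big)\big|_{x=0}=u$, $x>0$, $u\in L^\infty(0,T)$. The potential $r$ of its Liouville normal form is assumed to be a bounded $C^1$ function on a half-axis with finite first moment. It is proved that the reachable set determines the equation (up to the unit of time) and the initial state, unless $r$ extends to the sector $|\arg z|<\pi/4$ as a meromorphic potential with trivial monodromy. This exception is exact for potentials that are meromorphic in a wider sector, have finitely many poles there, all with $|\arg z|<\pi/4$, and are $O((1+|z|)^{-2-\delta})$ away from the poles. For such a potential with trivial monodromy, the reachable set from zero is found explicitly and depends on $r$ only through its poles and their multiplicities. Examples are given.

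*Key words:* heat equation, reachable set, inverse problem, transformation operator, trivial monodromy.

## 1. Introduction

The states reachable by boundary control of the one-dimensional heat equation have been described in many papers (see, e.g., [2, 4, 12, 15, 18]). For constant coefficients, they are holomorphic in a square if the equation is considered on a segment, and in a sector if it is considered on a half-axis. Equations with holomorphic lower order terms were treated in [7, 8, 13, 16]. On a segment, a small bounded holomorphic potential does not change the reachable space [7], and almost sharp inclusions hold without smallness [8]. On a half-axis, the potential $x^2$ only changes the time [13]. Thus different equations can have the same reachable set. We know of no paper that asks *which* equations can do so.

Consider the control system
$$
w_t=\mathcal Lw:=\frac1\rho(kw_x)_x+\gamma w,\qquad x>0,\ t\in(0,T),\tag{1.1}
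$$
$$
\Big(\sqrt{k/\rho}\,w_x\Big)\Big|_{x=0}=u\in L^\infty(0,T),\qquad w(\cdot,0)=W^0,\tag{1.2}
$$
under the hypotheses of Fardigola and Khalina [10]. Namely, $\gamma$ is real, $\rho,k\in C^1[0,+\infty)$ are positive, $\rho k\in C^2[0,+\infty)$, $(\rho k)'(0)=0$, and
$$
\sigma(x)=\int_0^x\sqrt{\rho/k}\,d\xi\to+\infty\quad\text{as }x\to+\infty .
$$
Put $Q_1=\sqrt{k/\rho}\,(\rho k)'/(4\rho k)$ and $Q_2=\sqrt{k/\rho}\,Q_1'+Q_1^2$. The *potential* $r=(Q_2-\gamma)\circ\sigma^{-1}$ is required to satisfy
$$
r\in L^\infty(0,+\infty)\cap C^1[0,+\infty),\qquad xr\in L^1(0,+\infty).\tag{1.3}
$$
Such data $(\rho,k,\gamma)$ are called *admissible*.

In [10], a transformation operator is shown to map the reachable sets of the equation $z_t=z_{xx}$ onto those of (1.1), (1.2). So all admissible systems have the same controllability properties. We ask whether they can nevertheless be distinguished by their reachable sets. In contrast to the usual coefficient inverse problems (see, e.g., [14]), no measurement of a particular solution is given. We know only a set of end states, and not the controls that produce them.

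The answer is contained in Theorems 2.3–2.5 and Corollary 2.6. The reachable set determines the equation unless $r$ extends meromorphically to the sector $|\arg z|<\pi/4$ with trivial monodromy in the sense of Duistermaat and Grünbaum [6] (Theorem 2.4). For two different equations with the same ratio $k/\rho$, even an inclusion between the reachable sets forces both potentials to be of this kind (Theorem 2.3). Nothing beyond admissibility is assumed in these theorems. The converse is proved for potentials with finitely many poles that behave regularly near the boundary of the sector and decay at infinity. If such a potential has trivial monodromy, the reachable set remembers only its poles and their multiplicities (Theorem 2.5).

So the dividing line is not analyticity. For example, let $\pi/2<x_0<3\pi/2$ and $c\in\mathbb R$. The equation
$$
w_t=w_{xx}+\frac{c}{\cosh^2(x-x_0)}\,w
$$
is determined by its reachable set from zero iff $c\notin\{n(n+1)\mid n=0,1,2,\dots\}$.

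To prove uniqueness, we compare two transformation operators on the Gaussians $e^{-sx^2}$ as $s\to+\infty$. This gives a formal pseudodifferential operator with holomorphic coefficients, which we study by means of the Adler trace [1] and the Gelfand–Dickey identity [5, 11]. We borrow the use of commutators of a Schrödinger operator with a function from the bispectral problem [6], where an alternative between trivial monodromy and evenness also appears. The local conditions describing the reachable states are known in the theory of integrable systems as quasi-invariance (see, e.g., [3]).

The proofs are given in Sections 3 and 4, and examples in Section 5.

## 2. Spaces, operators and main results

We write $\partial=d/dx$ and denote by $C$ various positive constants. Controls are complex-valued; the real case follows by complexification. Even functions on $\mathbb R$ are identified with their restrictions to $(0,+\infty)$. Put
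$$
\Delta_\theta=\{z\ne0\mid|\arg z|<\theta\},\qquad\Delta=\Delta_{\pi/4},\qquad f^*(x)=\sup_{y\ge x}|f(y)|.
$$
For $\tau>0$, let $E_\tau$ be the Banach space of functions
$$
F(z)=\int_\tau^\infty v(s)e^{-sz^2}\,ds,\quad z\in\Delta,\qquad\|F\|=\operatorname*{ess\,sup}_{s}s^{3/2}|v(s)|<\infty .
$$
We call $v$ the *density* of $F$ and denote the left endpoint of its support by $\nu(F)$. Clearly,
$$
F^*(x)\le2\tau^{-1/2}\|F\|e^{-\nu(F)x^2},\qquad x>0.\tag{2.1}
$$

Put $\mu=\sqrt[4]{\rho k}\circ\sigma^{-1}$ and $\mathbf Sf=(f/\mu)\circ\sigma$. Then $\mathcal L=\mathbf S(\partial^2-r)\mathbf S^{-1}$. Let
$$
(\mathbf T_rf)(x)=f(x)+\int_x^\infty K(x,y)f(y)\,dy,\qquad(\mathbf T_r^{-1}f)(x)=f(x)+\int_x^\infty L(x,y)f(y)\,dy
$$
be the Marchenko transformation operator and its inverse [17, Chap. 3], [10, Section 3]. For smooth $f$ that decrease rapidly at infinity together with their derivatives,
$$
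(\partial^2-r)\mathbf T_rf=\mathbf T_rf''\quad\text{on }(0,+\infty).\tag{2.2}
$$
The kernel $K$ has the integrable majorant $C\int_{y/2}^\infty|r|$. Marchenko's integral equation for $H(\xi,\eta)=K(\xi-\eta,\xi+\eta)$ gives
$$
H_\xi=-\frac{r(\xi)}2-\int_0^\eta r(\xi-t)H(\xi,t)\,dt,\qquad H_\eta=\int_{\xi-\eta}^\infty r(t)H(t+\eta,\eta)\,dt .
$$
By (1.3), it follows that $K\in C^2$ for $0\le x\le y$, that its first derivatives are bounded, and that
$$
K(x,x)=\chi(x):=\frac12\int_x^\infty r,\qquad K_y(x,x)=\frac12\big(\chi'+\chi^2\big)(x).\tag{2.3}
$$
From $L+K+\int_x^yL(x,t)K(t,y)\,dt=0$ and Gronwall's lemma, $L$ has a majorant of the same form, $L_y$ is bounded, and $L_{yy}$ is continuous. In particular,
$$
C^{-1}f^*\le(\mathbf T_rf)^*\le Cf^*.\tag{2.4}
$$

Let $W^0$ belong to the modified Sobolev space $\widehat{\mathbb H}^1=\mathbf SH^1(0,+\infty)$ of [10]. Denote by $\mathcal R_T(W^0)$ the set of the end states $w(\cdot,T)$ of (1.1), (1.2). It is a translate of the linear space $\mathcal R_T(0)$. For $\rho=k=1$, $\gamma=0$, $W^0=0$, the end state equals
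$$
-\int_0^Tu(T-t)\frac{e^{-x^2/(4t)}}{\sqrt{\pi t}}\,dt
$$
(see [9]). The substitution $s=1/(4t)$ shows that these states fill $E_{1/(4T)}$. According to [10, Section 2], $\mathbf S\mathbf T_r$ maps this reachable set onto that of (1.1), (1.2). Thus
$$
\mathcal R_T(0)=\mathbf S\mathbf T_rE_{1/(4T)}.\tag{2.5}
$$

Two changes of the data preserve the reachable set for trivial reasons. First, $\rho$ and $k$ can be multiplied by the same positive constant, which does not change $\mathcal L$. Second, we can change the unit of time:
$$
(\rho,k,\gamma,T)\mapsto(\rho,c^2k,c^2\gamma,T/c^2),\qquad c>0.\tag{2.6}
$$
This preserves $T\mathcal L$ and replaces $\sigma$ by $\sigma/c$ and $r(x)$ by $c^2r(cx)$. So at most the operator $T\mathcal L$ can be recovered.

### 2.1. Main results

**Definition 2.1.** A potential $r$ is *monodromy-free* if it extends meromorphically to $\Delta$ and, for every $\lambda\in\mathbb C$, all solutions of $f''=(r+\lambda)f$ are meromorphic in $\Delta$.

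By [6, Proposition 3.3], a potential meromorphic in $\Delta$ is monodromy-free iff at each pole $a$
$$
r(z)=\frac{n(n+1)}{(z-a)^2}+\sum_{j\ge0}c_j(z-a)^j,\qquad c_1=c_3=\dots=c_{2n-1}=0,\tag{2.7}
$$
for some $n=n_a\in\mathbb N$, called the *multiplicity* of $a$. The Frobenius method then shows that all the solutions have the form
$$
f(z)=(z-a)^{-n_a}\sum_{j\ge0}f_j(z-a)^j,\qquad f_1=f_3=\dots=f_{2n_a-1}=0.\tag{2.8}
$$

**Definition 2.2.** A potential $r$ is *regular* if, for some $\theta\in(\pi/4,\pi/2)$ and $\delta>0$, it extends meromorphically to $\Delta_\theta$, has finitely many poles there, all of them in $\Delta$, and $(1+|z|)^{2+\delta}r(z)$ is bounded outside each neighbourhood of the set of poles.

The objects associated with two admissible triples $(\rho_j,k_j,\gamma_j)$, $j=1,2$, carry the index $j$. Note that $\sigma_1=\sigma_2$ means $k_1/\rho_1=k_2/\rho_2$.

**Theorem 2.3.** *Let $\sigma_1=\sigma_2$ and $\mathcal L_1\ne\mathcal L_2$. If $\mathcal R^1_{T_1}(W^0_1)\subset\mathcal R^2_{T_2}(W^0_2)$ for some positive times and some initial states, then both $r_1$ and $r_2$ are monodromy-free.*

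**Theorem 2.4.** *Let $\mathcal R^1_{T_1}(W^0_1)=\mathcal R^2_{T_2}(W^0_2)$ for two admissible triples. Then $\sigma_1/\sigma_2$ is constant. If $r_1$ is not monodromy-free, then $T_1\mathcal L_1=T_2\mathcal L_2$ and $W^0_1=W^0_2$.*

For a regular monodromy-free potential, put
$$
B_a(z)=\frac{z^2-a^2}{z^2+1},\qquad B=\prod_aB_a^{n_a},
$$
where $a$ runs over the poles, and
$$
Y_\tau=\{f\mid Bf\in E_\tau\text{ and (2.8) holds at each pole }a\}.
$$
If there are no poles, then $B=1$ and $Y_\tau=E_\tau$.

**Theorem 2.5.** *If $r$ is regular and monodromy-free, then $\mathcal R_T(0)=\mathbf SY_{1/(4T)}$ for all $T>0$.*

**Corollary 2.6.** *The following assertions hold.*

(i) *Let $r$ be regular. The set $\mathcal R_T(0)$ determines $T\mathcal L$ among all admissible data and all times iff $r$ is not monodromy-free.*

(ii) *Let $r_1,r_2$ be regular, $\sigma_1=\sigma_2$, $\mathcal L_1\neq\mathcal L_2$, and $m=\mu_2/\mu_1$. Then $\mathcal R^1_{T_1}(0)=\mathcal R^2_{T_2}(0)$ iff*

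- (a) *$r_1$ and $r_2$ are monodromy-free with the same poles and multiplicities;*
- (b) *$mE_{1/(4T_1)}=E_{1/(4T_2)}$;*
- (c) *$m'(a)=m'''(a)=\dots=m^{(2n_a-1)}(a)=0$ at each pole $a$.*

Conditions (b) and (c) hold automatically if only $\gamma$ is varied. By Theorem 2.4 and (2.6), the assumption $\sigma_1=\sigma_2$ in (ii) is only a normalization. We do not decide uniqueness for monodromy-free potentials that are not regular. Theorem 2.5 can fail for them (Example 5.3).

## 3. The transformation operators and their application to two control systems

In this section, we prove Theorems 2.3 and 2.4.

### 3.1. Three lemmas on holomorphic functions

**Lemma 3.1.** *Let $\theta\in(\pi/4,\pi/2)$ and $p\in\{1,2\}$. Let $\varphi$ be holomorphic in $\Delta_\theta$, with $|z^p\varphi|\le M_0$ and $|\varphi'|\le M_1$. Then $\varphi(z)=\int_0^\infty v(t)e^{-tz^2}dt$ in $\Delta$, where*
$$
|v(t)|\le C(\theta)\min\big(M_0t^{p/2-1},\,M_1t^{-3/2}\big).
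$$

*Proof.* By the Laplace inversion formula, $v(t)=\frac1{2\pi i}\int e^{t\zeta}\varphi(\sqrt\zeta)\,d\zeta$. Take the contour consisting of the rays $\arg\zeta=\pm(\theta+\pi/4)$, $|\zeta|\ge1/t$, and the arc $|\zeta|=1/t$ joining them through $1/t$. This gives the first bound. For the second one, subtract the constant $\varphi(0^+)$, which does not change the integral, and use $|\varphi(z)-\varphi(0^+)|\le M_1|z|$. ∎

In particular, if $|z^2\varphi|+|\varphi'|\le M$ in $\Delta_{\pi/3}$, then
$$
e^{-sz^2}\varphi\in E_s,\qquad\|e^{-sz^2}\varphi\|\le CM(1+s)^{3/2},\qquad s>0.\tag{3.1}
$$

The next lemma is a weak form of the Ahlfors–Heins theorem.

**Lemma 3.2.** *If $0\ne F\in E_\tau$, then $x^{-2}\ln F^*(x)\to-\nu(F)$ as $x\to+\infty$.*

*Proof.* Put $\nu=\nu(F)$. The function $G(\zeta)=e^{\nu\zeta}F(\sqrt\zeta)$ is bounded for $\operatorname{Re}\zeta>0$. In view of (2.1), if the assertion fails, then $F^*(\sqrt{\xi_l})\le e^{-(\nu+2\delta)\xi_l}$ for some $\delta>0$ and $\xi_l\to+\infty$. Hence $|G|\le e^{-\delta\xi_l}$ on $[\xi_l,(1+\delta/\nu)\xi_l]$.

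The harmonic measure of the slit $[1,1+\delta/\nu]$ in the half-plane is at least $c\xi$ at $\xi\in(0,1)$, with $c>0$. By scaling and the two-constants theorem, $|G(\xi)|\le Ce^{-c\delta\xi}$ for all $\xi>0$. The Phragmén–Lindelöf theorem in the two quadrants shows that $e^{c\delta\zeta}G$ is bounded. By the Paley–Wiener theorem, the density of $F$ vanishes on $(\nu,\nu+c\delta)$, a contradiction. ∎

**Lemma 3.3.** *Let $\alpha(\cdot,s)$ be holomorphic in $\Delta$ and, for some $M>0$, let $\alpha(z,s)=O(s^M)$ as $s\to+\infty$, locally uniformly in $\Delta$. Suppose that, uniformly on a segment $I\subset(0,+\infty)$,*
$$
\alpha(x,s)=\sum_{j=0}^n\alpha_j(x)s^{-j}+O(s^{-n-1}).
$$
*Then $\alpha_0,\dots,\alpha_n$ extend holomorphically to a neighbourhood of $I$. If the expansion holds for every $n$, then all $\alpha_j$ extend holomorphically to $\Delta$.*

*Proof.* Fix $j\le n$. Choose $c_0,\dots,c_n$ with $\sum_qc_q2^{-qp}=\delta_{pj}$ for $0\le p\le n$, and put
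$$
e_l(z)=2^{lj}\sum_{q=0}^nc_q\,\alpha(z,2^{l+q}).
$$
Then $e_l=\alpha_j+O(2^{-l(n+1-j)})$ on $I$. Also $e_l=O(2^{l(M+j)})$ in any convex domain $D\Subset\Delta$ containing $I$.

Let $\omega$ be the harmonic measure of $I$ in $D\setminus I$, extended by $1$ on $I$. By the two-constants theorem, $\sum(e_{l+1}-e_l)$ converges locally uniformly in
$$
\{z\in D\mid\omega(z)>(M+j)/(M+n+1)\}.
$$
This is a connected neighbourhood of $I$. For fixed $j$, these sets exhaust $D$ as $n\to\infty$. ∎

### 3.2. The operator connecting two reachable sets

An inclusion of affine spaces implies the inclusion of their directions. So we assume until the end of this section that
$$
\mathcal R^1_{T_1}(0)\subset\mathcal R^2_{T_2}(0).
$$
Put $\tau_j=1/(4T_j)$, $\mathbf T_j=\mathbf T_{r_j}$, $\Sigma=\sigma_1\circ\sigma_2^{-1}$, and $m=\mu_2/(\mu_1\circ\Sigma)$. By (2.5), the relation
$$
\mathbf T_2AF=m\cdot(\mathbf T_1F)\circ\Sigma\tag{3.2}
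$$
defines an operator $A:E_{\tau_1}\to E_{\tau_2}$. It is bounded by (2.1) and the closed graph theorem. We apply it to
$$
g_s(z)=e^{-sz^2}g(z),\qquad g(z)=(1+z)^{-4},\qquad s\ge\tau_1 .
$$
By (3.1), $g_s\in E_s$ and $\|g_s\|\le Cs^{3/2}$.

**Lemma 3.4.** (i) *The limit $c=\lim_{x\to+\infty}\Sigma(x)/x$ exists and is finite, and $\Sigma(x)\ge cx$ for all $x>0$.*

(ii) *If $\Sigma(x)\equiv x$, there is $\beta\le\tau_1-\tau_2$ such that $m(x)\le e^{(\beta+o(1))x^2}$ as $x\to+\infty$, and $AE_s\subset E_{s-\beta}$ for $s\ge\tau_1$. If $m$ is constant, one can take $\beta=0$.*

*Proof.* Put $f_s=\mathbf T_2Ag_s$ and $\nu_s=\nu(Ag_s)\ge\tau_2$. By Lemma 3.2 and (2.4),
$$
\ln f_s^*(x)=-(\nu_s+o(1))x^2,\qquad x\to+\infty .
$$
Since $K$ has an integrable majorant, $\mathbf T_1g_s/g_s\to1$ both as $x\to+\infty$ and as $s\to+\infty$. So, for fixed $s>\tau_1$, (3.2) gives $f_s\sim f_{\tau_1}e^{-(s-\tau_1)\Sigma^2}$ at infinity.

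For $\varepsilon>0$ and large $x$, the supremum $f_{\tau_1}^*(x)$ is attained on $[x,(1+\varepsilon)x]$. As $\Sigma$ increases,
$$
\tfrac12e^{-(s-\tau_1)\Sigma((1+\varepsilon)x)^2}\le\frac{f_s^*(x)}{f_{\tau_1}^*(x)}\le2e^{-(s-\tau_1)\Sigma(x)^2}.
$$
Hence $c$ exists and $\nu_s=\nu_{\tau_1}+c^2(s-\tau_1)$.

Now fix $x$ and let $s\to+\infty$. By (2.1) and (2.4),
$$
m(x)g(\Sigma(x))e^{-s\Sigma(x)^2}(1+o(1))=f_s(x)\le Cs^{3/2}e^{-\nu_sx^2}.
$$
Therefore $\Sigma(x)\ge cx$.

For (ii), put $\beta=\tau_1-\nu_{\tau_1}$. The bound on $m$ follows from $f_{\tau_1}\sim mg_{\tau_1}$, and so does $\beta=0$ for constant $m$. If $F\in E_s$, then (3.2) and (2.4) give $(AF)^*(x)\le e^{-(s-\beta+o(1))x^2}$. It remains to apply Lemma 3.2. ∎

From here until the end of the proof of Theorem 2.3, we assume $\sigma_1=\sigma_2$ and $\mathcal L_1\ne\mathcal L_2$. Then $A=\mathbf T_2^{-1}m\mathbf T_1$. We define a function $b$ and an operator $P$ as follows.

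*Case I: $m$ is not constant.* Put $b=m$ and $P=A$.

*Case II: $m$ is constant.* We may assume $m=1$. Put $b=r_1-r_2$ and $P=\partial^2A-A\partial^2$. Here $b$ is integrable and $b\not\equiv0$.

In both cases $b$ is not constant and, by (2.2),
$$
P=\mathbf T_2^{-1}\,b\,\mathbf T_1.\tag{3.3}
$$

Let $\varphi$ and $M$ be as in (3.1). By Lemma 3.4 (ii), the density of $A(e^{-sz^2}\varphi)$ is supported in $[s-\beta,+\infty)$ and is bounded by $CM$, uniformly in $s\ge\tau_1$. Hence
$$
|A(e^{-sz^2}\varphi)(z)|\le CM\,\frac{e^{-(s-\beta)\operatorname{Re}z^2}}{\operatorname{Re}z^2},\qquad z\in\Delta.\tag{3.4}
$$
Call $F_s=e^{-sz^2}\varphi_s$ a *test family* if $\varphi_s$ is holomorphic in $\Delta_{\pi/3}$ and $(1+|z|)^4|\varphi_s^{(j)}|\le Cs^C$ there for $0\le j\le3$. Then (3.1) applies to both $F_s$ and $F_s''$. Differentiating under the integral sign, we get, for every $\delta>0$,
$$
|PF_s(z)|\le C_\delta\,s^C(1+|z|)^2e^{-(s-\beta)\operatorname{Re}z^2},\qquad z\in\Delta,\ \operatorname{Re}z^2\ge\delta.\tag{3.5}
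$$

We shall compare these bounds with expansions on the real axis. Consider a Volterra operator
$$
Vf(x)=p_0(x)f(x)+\int_x^\infty N(x,y)f(y)\,dy,\qquad|N(x,y)|\le Ce^{Cy^2}.
$$
Suppose $\partial_y^jN$ is continuous for $j\le n$, and put $p_j(x)=(-1)^j\partial_y^{j-1}N(x,x)$ for $j\geq1$. Substituting $\eta=y^2-x^2$ and integrating by parts near $\eta=0$, we obtain, locally uniformly in $x>0$,
$$
e^{sx^2}Vg_s=\sum_{j=0}^n\Big(\frac{g\,p_j}{(-2x)^j}+\sum_{l<j}q_{jl}\,p_l\Big)s^{-j}+O(s^{-n-1}).\tag{3.6}
$$
Here $q_{jl}$ are rational functions with poles only at $0$ and $-1$. Since $g$ has no zeros, the conclusions of Lemma 3.3 for the coefficients of (3.6) pass by induction to the functions $p_j$.

**Lemma 3.5.** *The functions $m$, $r_1$, $r_2$ are real analytic on $(0,+\infty)$.*

*Proof.* Let $h\in C^2(0,+\infty)$. The kernel $N$ of $\mathbf T_2^{-1}h\mathbf T_1$ has two continuous derivatives in $y$ and satisfies
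$$
N(x,y)+K_2(x,y)h(y)+\int_x^yK_2(x,t)N(t,y)\,dt=h(x)K_1(x,y).
$$
Put $d=\chi_1-\chi_2$. Using (2.3), we find
$$
p_0=h,\qquad p_1=-hd,\qquad p_2=\tfrac12h(d'+d^2)-h'\chi_2.\tag{3.7}
$$

First take $h=m$. By (3.4), (3.6), and Lemma 3.3 with $n=2$, the functions $m$ and $d$ are analytic. So $b$ is analytic in both cases, because $r_1-r_2=-2d'$.

Now take $h=b$ and use (3.5). We see that $b'\chi_2$ is analytic. Since $b'\not\equiv0$ and $\chi_2$ is continuous, $\chi_2$ is analytic. Hence so are $r_2=-2\chi_2'$ and $r_1$. ∎

Let $\Psi$ be the algebra of formal pseudodifferential operators $\sum_{j\ge j_0}p_j\partial^{-j}$ whose coefficients are holomorphic in $\Delta$ (see [5, Chap. 1] for the calculus). Put $\Lambda_j=\partial^2-r_j$.

**Lemma 3.6.** *The function $b$ extends holomorphically to $\Delta$. There are formal operators $U_j=1+\sum_{l\ge1}u_{jl}\partial^{-l}$ with coefficients smooth on $[2,3]$ such that*
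$$
\Lambda_jU_j=U_j\partial^2,\qquad U_j^{-1}b^2U_j\in\Psi,\qquad j=1,2.
$$

*Proof.* The kernels $K_j$ need not be smooth, because the derivatives of $r_j$ need not decay. We therefore first renormalize $\mathbf T_j$. Put
$$
\mathbf C_jf(x)=f(x)+\int_0^\infty K_j(1,1+t)f(x+t)\,dt,\qquad\widetilde{\mathbf T}_j=\mathbf T_j\mathbf C_j^{-1}.
$$
The operator $\mathbf C_j^{-1}$ has the same form as $\mathbf C_j$, with a kernel $c_j\in C^2$, $|c_j(t)|\le Ce^{Ct}$.

Since $\mathbf C_j^{-1}$ commutes with $\partial$, relation (2.2) holds for $\widetilde{\mathbf T}_j$ on compactly supported smooth functions. Moreover, $(\widetilde{\mathbf T}_jf)(1)=f(1)$. Thus the kernel $\widetilde K\in C^2$ of $\widetilde{\mathbf T}_j$ satisfies
$$
\widetilde K_{xx}-\widetilde K_{yy}=r_j(x)\widetilde K,\qquad\widetilde K(1,y)=0,\qquad\widetilde K(x,x)=\chi_j(x)-\chi_j(1).\tag{3.8}
$$
For $\widetilde H(\xi,\eta)=\widetilde K(1+\xi-\eta,1+\xi+\eta)$, $0\le\eta\le\xi$, this gives
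$$
\widetilde H(\xi,\eta)=\chi_j(1+\xi)-\chi_j(1+\eta)-\int_\eta^\xi\!\int_0^\eta r_j(1+\xi'-\eta')\widetilde H(\xi',\eta')\,d\eta'\,d\xi' .
$$
By Lemma 3.5 and induction, $\widetilde K\in C^\infty$ for $1\le x\le y$.

To a Volterra operator with a smooth kernel, assign the symbol $\sum_{l\ge0}p_l\partial^{-l}$. With $\partial^{-1}=-\int_x^\infty$, the operator differs from the $n$th partial sum of its symbol by a kernel that is locally $O((y-x)^n)$. Such kernels form an ideal, so symbols multiply under composition. Let $U_j$ be the symbol of $\widetilde{\mathbf T}_j$. Expanding (3.8) in powers of $y-x$ gives $\Lambda_jU_j=U_j\partial^2$.

By (3.3), the operator $\widetilde P=\mathbf C_2P\mathbf C_1^{-1}=\widetilde{\mathbf T}_2^{-1}b\widetilde{\mathbf T}_1$ has the symbol $X=U_2^{-1}bU_1$. The functions
$$
\mathbf C_1^{-1}g_s=e^{-sz^2}\Big(g(z)+\int_0^\infty c_1(t)e^{-st^2-2stz}g(z+t)\,dt\Big)
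$$
form a test family. Since $\operatorname{Re}(z+t)^2\ge\operatorname{Re}z^2+t^2$ for $z\in\Delta$ and $t\geq0$, estimate (3.5) shows that $e^{sz^2}\widetilde Pg_s$ is holomorphic in $\Delta$ and is locally $O(s^C)$. Expansion (3.6) holds for it on $[2,3]$ with every $n$. By Lemma 3.3, $X\in\Psi$. In particular, its leading coefficient $b$ is holomorphic in $\Delta$.

Let $\dagger$ denote the formal adjoint, $(p\partial^l)^\dagger=(-\partial)^lp$. It preserves $\Psi$. Since $\Lambda_j^\dagger=\Lambda_j$, the operator $J_j=U_j^\dagger U_j$ commutes with $\partial^2$ and hence has constant coefficients. Therefore
$$
X^\sharp:=U_1^{-1}bU_2=J_1^{-1}X^\dagger J_2\in\Psi .
$$
Finally, $U_1^{-1}b^2U_1=X^\sharp X$ and $U_2^{-1}b^2U_2=XX^\sharp$. ∎

**Lemma 3.7.** *In Case I, $b$ grows at most polynomially on the hyperbola $\{z\in\Delta\mid\operatorname{Re}z^2=1\}$. In Case II, $b$ grows at most polynomially as $\operatorname{Re}z\to+\infty$ in each horizontal strip.*

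*Proof.* By (3.4), (3.6), and Vitali's theorem, $e^{sz^2}Ag_s\to mg$ in $\Delta$. By (3.4), $mg$ is bounded on the hyperbola. This settles Case I.

In Case II, $\beta=0$, and the kernel
$$
N=K_1+L_2+\int_x^yL_2(x,t)K_1(t,y)\,dt
$$
of $A$ is bounded together with $N_y$. Put $e_s=s(e^{sz^2}Ag_s-g)$. One integration by parts, as in (3.6), gives
$$
e_s(x)=\frac{d(x)g(x)}{2x}+O(s^{-1})\quad\text{uniformly in }x\ge1 .
$$
By (3.4), $e_s=O(s)$ uniformly for $z\in\Delta$, $\operatorname{Re}z^2\ge1$.

Given $y_0$, choose a radius so large that the horizontal diameter of the disc of this radius centred at $x$ has harmonic measure at least $2/3$ at the points $x+iy$, $|y|\le y_0$. For all large $x$, the two-constants theorem gives $|e_{2s}-e_s|\le Cs^{-1/3}$ at these points, with $C$ independent of $x$. Summing over $s=2^l$, we see that $d(z)g(z)/z$ extends boundedly to a half-strip $|\operatorname{Im}z|\le y_0$, $\operatorname{Re}z\geq C$. Cauchy's estimate for $b=-2d'$ completes the proof. ∎

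### 3.3. The poles of the potentials

Put $\Theta=b^2$. This function is holomorphic in $\Delta$ and is not constant. Let $r$, $\Lambda$, $U=1+\sum u_l\partial^{-l}$ stand for $r_j$, $\Lambda_j$, $U_j$ with either value of $j$.

**Lemma 3.8.** *The potential $r$ extends meromorphically to $\Delta$. If $a\in\Delta$ and the germ of $\Theta(a+z)$ at $z=0$ is not even, then all solutions of $f''=(r+\lambda)f$, $\lambda\in\mathbb C$, are meromorphic near $a$.*

*Proof.* *Step 1: meromorphy.* The operator $Z=U^{-1}\Theta U\in\Psi$ has leading coefficient $\Theta$ and no term with $\partial^{-1}$. Comparing the coefficients of $\partial^{-l-1}$ in $\Theta U=UZ$, we express $l\Theta'u_l$ as a linear combination of $1,u_1,\dots,u_{l-1}$ with holomorphic coefficients. Thus all $u_l$, and $r=2u_1'$, extend meromorphically to $\Delta$. By Lemma 3.5, this extension agrees with $r$ on the whole half-axis.

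*Step 2: an algebra of functions.* Shift $a$ to the origin. Let $\mathcal M$ be the set of holomorphic germs $\Phi$ such that no coefficient of $U^{-1}\Phi U$ has a pole at $0$. It is an algebra containing $1$ and $\Theta$. Since $U^{-1}\Lambda U=\partial^2$ and $[[\Lambda,\Phi],\Phi]=2\Phi'^2$, we have
$$
\Phi\in\mathcal M\ \Longrightarrow\ \Phi'^2\in\mathcal M .
$$

For a non-even $\Phi\in\mathcal M$ with $\Phi(0)=0$, let $p$ be the lowest exponent and $q$ the lowest odd exponent in its Taylor series. Choose $\Phi=z^p+\cdots$ with the least possible $q-p$. Suppose $q>p$, and let $c\neq0$ be the coefficient of $z^q$. Then $p$ is even, so
$$
(\Phi'/p)^p-\Phi^{p-1}\in\mathcal M .
$$
This function vanishes to an order greater than $p(p-1)$, and its lowest odd term is $(q-p+1)c\,z^{p(p-1)+q-p}$. This contradicts the choice of $\Phi$.

So $p$ is odd. The orders $p$ and $2p-2$ of $\Phi$ and $\Phi'^2$ are coprime. Hence $\mathcal M$ contains germs of every sufficiently large order.

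*Step 3: a uniform bound for poles.* Let $\operatorname{res}$ denote the coefficient of $\partial^{-1}$. We use two classical facts [1, 5, 11]. First, $\operatorname{res}$ of a commutator is the derivative of a differential polynomial in the coefficients. Second, the series
$$
R=\sum_{l\ge0}R_l\lambda^{-l},\qquad R_l=\operatorname{res}\Lambda^{l-1/2}\qquad(R_0=1,\ R_1=-r/2,\dots)
$$
satisfies
$$
2RR''-R'^2=4(r+\lambda)R^2-4\lambda.\tag{3.9}
$$
Since $\Lambda^{l-1/2}=U\partial^{2l-1}U^{-1}$, the first fact gives
$$
\oint\Phi R_l\,dz=\oint\operatorname{res}\big(U^{-1}\Phi U\,\partial^{2l-1}\big)\,dz=0,\qquad\Phi\in\mathcal M,
$$
on small circles about $0$. If $R_l$ has a pole of order exactly $p+1$, then $\mathcal M$ has no germ of order $p$. By Step 2, the orders of the poles of $R_l$ are bounded independently of $l$.

*Step 4: the monodromy.* We can now regard $R$ as a formal Laurent series in $z$ over the field $\mathbb K=\mathbb C((\lambda^{-1}))$. Let $-\ell$ be its order. As $R_0=1$, we have $\ell\ge0$. Write $R=R_*y^2$, where $R_*\in\mathbb K$ and $y=z^{-\ell/2}(1+y_1z+\cdots)$ with $y_p\in\mathbb K$. Then (3.9) becomes
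$$
y''=(r+\lambda-\lambda R^{-2})\,y .
$$
If $\ell=0$, then $r$ has no pole.

Let $\ell\ge1$. Then
$$
r=\tfrac\ell2\big(\tfrac\ell2+1\big)z^{-2}+\sum_{q\ge-1}c_qz^q .
$$
Since $R^{-2}=O(z^{2\ell})$, we have, with $y_0=1$ and $y_{-1}=0$,
$$
p(p-\ell-1)y_p=\lambda y_{p-2}+\sum_{q=1}^pc_{q-2}\,y_{p-q},\qquad1\le p\le\ell+1.\tag{3.10}
$$
For $p\le\ell$, it follows that $y_p$ is a polynomial in $\lambda$ of degree at most $p/2$, with equality for even $p$. If $\ell$ were odd, the right-hand side of (3.10) for $p=\ell+1$ would have degree $(\ell+1)/2$, while the left-hand side is zero. So $\ell=2n$.

The equation $f''=(r+\lambda)f$ therefore has a regular singular point with the integer exponents $-n$ and $n+1$. Relation (3.10) for $p=2n+1$ is exactly the Frobenius condition for the absence of logarithms. It is a polynomial identity in $\lambda$, so it holds for all $\lambda\in\mathbb C$. ∎

*Proof of Theorem 2.3.* Suppose $r_1$ or $r_2$ is not monodromy-free. By Lemma 3.8, $\Theta$ is even about a pole $a\in\Delta$ of this potential. The pole is not real. Since $\Theta$ is real on the half-axis, it is also even about $\bar a$. We may write $a=\xi+i\eta$ with $0<\eta<\xi$.

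We have $\Theta(z)=\Theta(2a-z)$ in the convex domain $\Delta\cap(2a-\Delta)$, and similarly for $\bar a$. Both domains contain all small positive numbers. By analytic continuation, $\Theta(z+4i\eta)=\Theta(z)$ whenever both points lie in $\Delta$. Hence $\Theta$ extends periodically to
$$
\Omega=\{x+iy\mid x>\operatorname{dist}(y,4\eta\mathbb Z)\}.
$$
The reflected domain is
$$
2a-\Omega=\{x+iy\mid x<\operatorname{dist}(y,4\eta\mathbb Z)+2(\xi-\eta)\}.
$$
These two domains cover $\mathbb C$, and their intersection is connected and contains $a$. So $\Theta$ extends to an entire periodic function:
$$
\Theta(z)=\sum_{n\in\mathbb Z}\vartheta_ne^{\pi n(z-a)/(2\eta)},\qquad\vartheta_{-n}=\vartheta_n .
$$

Let $n\ge1$. The integral of $\Theta(z)e^{-\pi n(z-a)/(2\eta)}$ along any path from a point $z_0$ to $z_0+4i\eta l$, $l\in\mathbb N$, equals $4i\eta l\vartheta_n$.

In Case II, integrate over $[x,x+4i\eta]$ and let $x\to+\infty$. Lemma 3.7 gives $\vartheta_n=0$.

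In Case I, let $z_l\in\Delta$ satisfy $\operatorname{Re}z_l^2=1$ and $\operatorname{Im}z_l=2\eta l$. Subtract the integral from $\bar z_l$ to $z_l$ from the integral from $\bar z_{l+1}$ to $z_{l+1}$. This expresses $4i\eta\vartheta_n$ as an integral over two arcs of the hyperbola whose lengths are bounded independently of $l$. Letting $l\to\infty$ and using Lemma 3.7, we again get $\vartheta_n=0$.

Thus $\Theta$ is constant, a contradiction. ∎

*Proof of Theorem 2.4.* Apply Lemma 3.4 (i) to both inclusions. The limits for $\Sigma$ and $\Sigma^{-1}$ are finite, so they equal $c>0$ and $1/c$. The inequalities $\Sigma(x)\ge cx$ and $\Sigma^{-1}(x)\ge x/c$ give $\sigma_1=c\sigma_2$.

Now apply (2.6) to the first system. This makes the two functions $\sigma$ equal and does not affect the property of being monodromy-free. If $r_1$ is not monodromy-free, Theorem 2.3 gives $c^2\mathcal L_1=\mathcal L_2$. Then (2.5) gives $E_{c^2/(4T_1)}=E_{1/(4T_2)}$, that is, $T_1=c^2T_2$. Hence $T_1\mathcal L_1=T_2\mathcal L_2$.

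After the rescaling, the two equations coincide, and $W_1^0-W_2^0$ is controllable to $0$. By [10, Section 2], only the zero state has this property. ∎

## 4. The transformation operator for a monodromy-free potential

Let $r$ be regular and monodromy-free, with $\theta$ as in Definition 2.2. Put
$$
G_s=\mathbf T_r\big(e^{-s(\cdot)^2}\big),\qquad s>0 .
$$

**Lemma 4.1.** *The function $G_s$ extends meromorphically to $\Delta_\theta$, has poles only at the poles of $r$, and satisfies (2.8) there. The function $\varphi_s=B\,(e^{sz^2}G_s-1)$ is holomorphic in $\Delta_\theta$, and*
$$
|z\varphi_s(z)|\le C/s,\qquad|\varphi_s'(z)|\le C,\qquad z\in\Delta_\theta,\ s>0 .
$$

*Proof.* For $\operatorname{Re}\varkappa>0$, put
$$
h(x,\varkappa)=1+\int_0^\infty K(x,x+t)e^{-\varkappa t}\,dt .
$$
Then $e^{-\varkappa x}h$ is the Jost solution of $f''=(r+\varkappa^2)f$. Since $r$ is monodromy-free, this solution is single-valued and meromorphic in $\Delta_\theta$, satisfies (2.8), and is holomorphic in $\varkappa$.

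Let $D$ be a union of small discs centred at the poles. We claim that
$$
|h|+|h_z|+|\varkappa|\,|h-1|\le C,\qquad z\in\Delta_\theta\setminus D,\ \operatorname{Re}\varkappa>0.\tag{4.1}
$$
Consider the equation
$$
h(z)=1+\int_z^{\infty}\frac{1-e^{-2\varkappa(y-z)}}{2\varkappa}\,r(y)h(y)\,dy\tag{4.2}
$$
on a ray $y=z+te^{i\psi}$, $t\ge0$, with $|\psi|\le\pi/4$ and $\operatorname{Re}(\varkappa e^{i\psi})\ge0$. The allowed values of $\psi$ contain an interval of length $\pi/4$. Hence, for $z\notin D$, the ray can be chosen at distance at least $\varepsilon$ from all poles, where $\varepsilon>0$ depends only on $D$. The kernel of (4.2) is bounded by $\min(t,1/|\varkappa|)\,|r(y)|$, and $\int_0^\infty(1+t)|r(y)|\,dt\le C$. So the bounded solution of (4.2) satisfies (4.1).

For large $\operatorname{Re}z$, horizontal rays give a solution that is holomorphic in $z$ and agrees with $h$ on the real axis. Thus $h\to1$ and $h_z\to0$ as $\operatorname{Re}z\to+\infty$ in $\Delta_\theta$. Since $h$ is single-valued and $h_{zz}-2\varkappa h_z=rh$, it satisfies (4.2) on each of the chosen rays. This proves (4.1).

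Now put
$$
\alpha(z,s)=\frac1{2i\sqrt{\pi s}}\int_{\operatorname{Re}\varkappa=1}e^{(\varkappa-2sz)^2/(4s)}h(z,\varkappa)\,d\varkappa .
$$
Then $e^{-sz^2}\alpha$ is a superposition of Jost solutions, so it satisfies (2.8). Moving the contour to $\varkappa=2sz+2i\sqrt s\,\eta$, $\eta\in\mathbb R$, we get
$$
\alpha=\frac1{\sqrt\pi}\int_{\mathbb R}e^{-\eta^2}h\,d\eta,\qquad
\alpha_z=\frac1{\sqrt\pi}\int_{\mathbb R}e^{-\eta^2}\big(h_z-2i\sqrt s\,\eta\,(h-1)\big)\,d\eta .
$$
For $z=x>0$, the first formula gives
$$
\alpha=1+\int_0^\infty K(x,x+t)e^{-2sxt-st^2}\,dt=e^{sx^2}G_s(x).
$$
On the new contour, $s|z|+\sqrt s|\eta|\le C|\varkappa|$, because $\theta<\pi/2$. By (4.1),
$$
|\alpha|\le C,\qquad|z(\alpha-1)|\le C/s,\qquad|\alpha_z|\le C\qquad\text{in }\Delta_\theta\setminus D .
$$
Since $B$ and $B'$ are bounded in $\Delta_\theta$, the required estimates hold outside $D$. They hold in $D$ by the maximum principle. ∎

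*Proof of Theorem 2.5.* By (2.5), we must show that $\mathbf T_rE_\tau=Y_\tau$ for all $\tau>0$.

*Step 1: the inclusion $\mathbf T_rE_\tau\subset Y_\tau$.* By Lemmas 3.1 and 4.1,
$$
\varphi_s(z)=\int_0^\infty\omega(s,t)e^{-tz^2}dt,\qquad|\omega(s,t)|\le\frac C{(s+t)\sqrt t}.
$$
Let $F\in E_\tau$ have the density $v$. Then $\mathbf T_rF=\int_\tau^\infty v(s)G_s\,ds$ satisfies (2.8), and
$$
B\,\mathbf T_rF=BF+\mathcal NF,
$$
where $\mathcal NF$ has the density $s'\mapsto\int_\tau^{s'}\omega(s,s'-s)v(s)\,ds$. Since
$$
\frac1{s'}\int_\tau^{s'}\frac{ds}{s^{3/2}\sqrt{s'-s}}=\frac{2\sqrt{s'-\tau}}{s'^2\sqrt\tau},
$$
the operator $\mathcal N$ acts in $E_\tau$ with $\|\mathcal N\|\le C\tau^{-1/2}$. Multiplication by $B$ adds to $v$ its convolution with a polynomial times $e^{-t}$, $t>0$. So it also acts in $E_\tau$. Therefore
$$
X_\tau:=(B+\mathcal N)E_\tau\subset BY_\tau\subset E_\tau .
$$

*Step 2: the codimension of $BY_\tau$.* Put $n=\sum_an_a$. The functions $s^le^{-sa^2}$ are linearly independent. Hence elements of $E_\tau$ attain arbitrary finite jets at the poles. So the $n$ conditions (2.8) are independent, and $BY_\tau$ has codimension $n$ in $E_\tau$. It remains to prove that $\operatorname{codim}X_\tau\le n$.

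*Step 3: large $\tau$.* For a pole $a$, put
$$
\Pi_aF=F+(1+a^2)\,\frac{F(z)-F(a)e^{-\tau(z^2-a^2)}}{z^2-a^2}.
$$
The fraction has the density $-\int_s^\infty e^{-a^2(s'-s)}v(s')\,ds'$, $s\ge\tau$. Hence
$$
\|\Pi_a\|\le1+|1+a^2|/\operatorname{Re}a^2
$$
for all $\tau$. If $F(a)=0$, then $\Pi_aF=F/B_a$. The kernel of $\Pi_a$ is spanned by $e^{-\tau z^2}/(1+z^2)$.

Thus $\Pi=\prod_a\Pi_a^{n_a}$ satisfies $\Pi B=\mathrm{Id}$ and $\dim\ker\Pi\le n$, and its norm is bounded independently of $\tau$. For large $\tau$, the operator $\Pi(B+\mathcal N)=\mathrm{Id}+\Pi\mathcal N$ is invertible. Hence $E_\tau=X_\tau+\ker\Pi$, and $\operatorname{codim}X_\tau\le n$.

*Step 4: arbitrary $\tau$.* Choose $\tau'>\tau$ so large that Step 3 applies. On densities restricted to $(\tau,\tau')$, the operator $B+\mathcal N$ is the identity plus a Volterra operator with kernel $O((s'-s)^{-1/2})$. It is invertible in $L^\infty(\tau,\tau')$ by successive approximations. Hence $E_\tau=X_\tau+E_{\tau'}$. Since $X_{\tau'}\subset X_\tau$, we obtain $\operatorname{codim}X_\tau\le n$. ∎

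*Proof of Corollary 2.6.* (i) If $r$ is not monodromy-free, apply Theorem 2.4. Otherwise, consider the potentials
$$
r+\varepsilon B^2e^{-z},\qquad\varepsilon\in\mathbb R .
$$
They are real on the half-axis, because the poles occur in conjugate pairs. They are regular and satisfy (2.7) with the same poles and multiplicities. With $\rho$ and $k$ fixed, they correspond to different admissible coefficients $\gamma$. By Theorem 2.5, they give the same reachable set.

(ii) Put $\tau_j=1/(4T_j)$ and suppose the reachable sets coincide. By Theorems 2.3 and 2.5, both potentials are monodromy-free and $mY^1_{\tau_1}=Y^2_{\tau_2}$. By Lemma 3.6, applied to both inclusions, $m$ and $1/m$ are holomorphic in $\Delta$ (this is trivial if $m$ is constant).

The highest order of a pole at $a$ among the elements of $Y^j_{\tau_j}$ is the multiplicity of $a$ for $r_j$. This gives (a). Taking $f\in Y^1_{\tau_1}$ with $f=(z-a)^{-n_a}+O((z-a)^{n_a})$, we get (c).

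If $F\in E_{\tau_1}$, then $BF\in Y^1_{\tau_1}$, so $B^2mF\in E_{\tau_2}$. Applying $\Pi$ twice gives $mF\in E_{\tau_2}$. By symmetry, (b) holds.

Conversely, (b) implies that $m^{\pm1}$ are holomorphic in $\Delta$, and (c) implies that multiplication by them preserves (2.8). Together with (a) and (b), this gives $mY^1_{\tau_1}=Y^2_{\tau_2}$. By Theorem 2.5, the reachable sets coincide. ∎

## 5. Examples

**Example 5.1.** Let
$$
k=\frac{(1+2x)\cosh x}3,\qquad\rho=\frac{12\cosh x}{1+2x},\qquad\gamma=Q_2-\frac c{(1+2x)^3},\qquad c\in\mathbb R .
$$
For $c=1/4$, this is the first example of [10]. Here $\sigma(x)=3\ln(1+2x)$ and $r(z)=ce^{-z}$. The potential is regular and has no poles. By Theorem 2.5,
$$
\mathcal R_T(0)=\Big\{\frac{F(3\ln(1+2x))}{\sqrt{\cosh x}}\ \Big|\ F\in E_{1/(4T)}\Big\}
$$
for every $c$.

Now add to $\gamma$ any nonzero real compactly supported $C^1$ function, however small. The potential is no longer analytic. By Theorem 2.4, the new reachable set determines $T\mathcal L$. By Theorem 2.3, it neither contains the old one nor is contained in it, whatever the two times are.

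**Example 5.2.** Let $\rho=k=1$ and $\gamma(x)=c/\cosh^2(x-x_0)$ with real $c\ne0$. The poles of $r=-\gamma$ are $a=x_0+i\pi(l+1/2)$, $l\in\mathbb Z$. Near each of them, $r=c/\sinh^2(z-a)$.

If $0\le x_0<\pi/2$, the potential is regular and has no poles in $\Delta$. So $\mathcal R_T(0)=E_{1/(4T)}$, as for $\gamma=0$.

If $x_0>\pi/2$ and $c\ne n(n+1)$ for all $n\in\mathbb N$, then (2.7) fails at a pole in $\Delta$. So the reachable set determines the equation.

If $\pi/2<x_0<3\pi/2$ and $c=n(n+1)$, the potential is regular and monodromy-free. So infinitely many equations share its reachable set. For instance, let $c=2$ and $a=x_0+i\pi/2$. A state $f$ is reachable from $0$ in the time $T$ iff
$$
\frac{(z^2-a^2)(z^2-\bar a^2)}{(z^2+1)^2}\,f\in E_{1/(4T)}
$$
and the Laurent series of $f$ at $a$ and at $\bar a$ have no constant terms.

**Example 5.3.** Let $\rho=k=1$ and $\gamma(x)=\exp(-e^x)$. The potential is entire, hence monodromy-free. However, $|r(x+i\pi)|=\exp(e^x)$. By Lemma 3.7 (Case II), there is no inclusion between the reachable set of this system and that of the system with $\gamma=0$. Thus regularity cannot be omitted in Theorem 2.5.
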